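\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\slope}{\mathfrak s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\sgn}{\operatorname{sgn}}
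\title{Candidate-Dependent Source Geometry, Frozen Weights,\\ and Cycle Skipping in Layered Media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Eliminating a quadratically penalized latent source turns waveform inversion into least squares with a weight that depends on the candidate medium. We ask whether such a weight can remove cycle skipping, and whether a frozen weight can. The medium has $N$ interfaces with unknown depths and velocities. The datum is one band-pass reflection trace containing all multiples, and the search box may be arbitrarily many wavelengths wide.

For every $N$ and all sufficiently high frequencies, we construct a source geometry whose exact profile has exactly one stationary point in the whole box. For exact data this point is the true medium. The geometry is chosen without knowledge of the data. Its condition number, the tolerated level of arbitrary noise, and the constant in a global Polyak--\L{}ojasiewicz inequality are independent of frequency.

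Freezing destroys this property. Under independent Gaussian noise, a frozen weight has a local minimizer of the wrong polarity with probability exponentially close to one, unless its condition number divided by the noise level is exponentially large in the frequency. This includes weights designed with knowledge of the true medium. Up to an exponentially small tilt, the same trap occurs for every continuously differentiable objective that sees the candidate only through its band-limited response.

The results are one-dimensional, the number of interfaces is known, and the constants are not optimized.
\end{abstract}
\noindent\textbf{Keywords:} inverse problems; source relaxation; frozen weights; cycle skipping; layered media; optimization landscape.

\section{Introduction}
\subsection{The question left by source elimination}
Let $e(c)$ be the data residual of a candidate medium $c$, and let $T_c$ map a source perturbation to data. Penalizing the perturbation with a positive geometry $C(c)$ and minimizing it out gives the profile
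\begin{equation}\label{eq:profile}
 \Phi(c)=\min_q\Big\{\tfrac12\norm{T_cq-e(c)}^2+\tfrac12\ip{C(c)^{-1}q}{q}\Big\}
 =\tfrac12\ip{e(c)}{(I+T_cC(c)T_c^*)^{-1}e(c)}.
\end{equation}
One can also compute or calibrate a positive weight $W$ once and minimize the frozen objective
\begin{equation}\label{eq:frozen}
 F_W(c)=\tfrac12\ip{e(c)}{We(c)}.
\end{equation}
In wave problems, both are used in the hope of avoiding cycle skipping, that is, local minima at which predicted and observed oscillations are misaligned \cite{vLH,vLY,VO}.

Khoramian \cite{Kho} separates these two estimators, allows the geometry to depend on the candidate, and bounds the error made in calibrating $W$. His reconstruction bound takes strong convexity of the oracle frozen objective as a hypothesis, and he leaves open whether a choice of norm removes nonlinear local minima. We answer that question for both estimators in the classical layered reflection problem. The two answers are opposite.

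\subsection{Earlier results and what is added}
\paragraph{Closest wave-equation antecedents.}
Van Leeuwen and Yang \cite{vLY} prove that a limiting relaxed objective is quadratic when the measurement functionals span the state space. That hypothesis excludes a single surface receiver. Symes \cite{SyWRI} shows that the standard relaxation cycle-skips in a one-dimensional transmission problem. With a source penalty that grows with time lag, all stationary points lie within about a pulse width of the truth \cite{SyErr,SCM}. Those theorems concern one arrival in a homogeneous medium with one unknown slowness. The analysis of adaptive waveform inversion in \cite{SyAWI} also needs single arrivals and leaves reflection data open. For differential semblance there is an asymptotic result in a linearized layered model with many offsets \cite{SyDSO}.

Our positive theorem has $2N$ unknowns, arbitrary bounded contrasts of unknown sign, and all orders of multiple scattering. It gives exact uniqueness at finite frequency. On the negative side, \cite{SyWRI,SyErr} treat particular objectives, and Stolk and Symes \cite{StSy} characterize the quadratic objectives that are smooth in model and data. We exhibit local minimizers for arbitrary frozen weights.

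\paragraph{Other routes in one dimension.}
Layered media can be reconstructed directly, for example by layer stripping \cite{BB,BGHLZ}. Carleman weights give convex functionals for transformed equations from which the coefficient has been eliminated \cite{KKNS}. We therefore claim no new identifiability. Our subject is the landscape of the weighted data residual itself.

\paragraph{Borrowed ideas.}
Table~\ref{tab:tools} lists the known devices that we use. The added step is to make the weight switch a misplaced reflector off, move it while it scatters nothing, and switch it on at the correct depth. An objective that sees only the predicted response cannot perform the middle step, and this observation also drives the negative results.

\begin{table}[ht]
\centering\small
\caption{Known devices and their use below.}\label{tab:tools}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.45\textwidth}>{\raggedright\arraybackslash}p{0.49\textwidth}@{}}
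\toprule
Device & Use here\\
\midrule
Reflection recursion on the polydisc \cite{BB,Gib} & Frequency-uniform causal remainder bounds\\
Exponential time damping \cite{KKNS,ShCh} & Isolation of the first unexplained arrival\\
Time-lag penalty \cite{SyErr,SCM} & Transport of a reflector of zero strength\\
Multiplicative regularization \cite{BBA} & Suppression of misplaced reflectors without bias\\
Oscillation under a spectral gap \cite{EN,KS} & Traps for frozen weights\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results and scope}
Theorem~\ref{thm:main} constructs a uniformly conditioned geometry whose profile has a single stationary point. Theorem~\ref{thm:response} gives the obstruction for objectives that depend only on the response. These include fixed source geometries and the structured family $I+T_c^*ST_c$ of \cite{Kho}. Theorem~\ref{thm:frozen} and Proposition~\ref{prop:count} give exact local minimizers for frozen weights, and Corollary~\ref{cor:separation} compares the two estimators on the same data. No additive coefficient regularizer is used, and no numerical performance is claimed.

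\section{Mathematical setting and notation}
\subsection{A layered medium with an uncertain source waveform}
Consider $V(x)^{-2}p_{tt}=p_{xx}$ on the line, with a receiver at $x_0=0$. The velocity jumps from $V_{j-1}$ to $V_j$ at depths $0<x_1<\dots<x_N$, and only $V_0$ is known. We use the equivalent coordinates
\[
 h_j=\frac{2(x_j-x_{j-1})}{V_{j-1}},\qquad r_j=\frac{V_j-V_{j-1}}{V_j+V_{j-1}},\qquad c_j=(h_j,r_j),
\]
and write $c=(c_1,\dots,c_N)$ and $\tau_j=h_1+\dots+h_j$. Symbols such as $c_{<j}$ denote subvectors.

With $\widehat f(\omega)=\int f(t)\ee^{\ii\omega t}dt$, the reflection response is $R_c(\omega)=R^{(1)}$, where
\begin{equation}\label{eq:recursion}
 R^{(N+1)}=0,\qquad R^{(j)}=z_j\frac{r_j+R^{(j+1)}}{1+r_jR^{(j+1)}},\qquad z_j=\ee^{\ii\omega h_j}.
\end{equation}
This standard recursion expresses continuity of $p$ and $p_x$, and it contains every multiple reflection.

\begin{assumption}[Search box]\label{ass:box}
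Fix $N\ge1$, $0<h_-<h_+$ and $0<r_-<r_+<1$. Candidates range over $\cC=([h_-,h_+]\times[-r_+,r_+])^N$. The true medium $c^\dagger$ lies in $\cC^\dagger=\{c\in\cC:\abs{r_j}\ge r_-\text{ for all }j\}$.
\end{assumption}

\begin{assumption}[Band-pass pulse]\label{ass:pulse}
The pulse $w$ is a real Schwartz function with $\norm w_{L^2}=1$ and spectrum in $a\le\abs\omega\le b$, where $0<a<b$. Put
\[
 \phi(s)=\int w(t)w(t-s)\,dt,\qquad \psi(s)=\int\frac{s-t}{\sqrt{1+(s-t)^2}}\,w(t)^2\,dt .
\]
The time origin is chosen so that $\psi(0)=0$.
\end{assumption}
The last condition is a normalization, because $\psi$ increases strictly from $-1$ to $1$. Both assumptions are in force throughout. A \emph{model constant} is one that depends only on $N,h_\pm,r_\pm,a,b,w$.

Let $k\ge1$ be the frequency scale and $u_\tau(t)=k^{1/2}w(k(t-\tau))$. Sources and data lie in the real Hilbert space
\[
 \cH=\{f\in L^2(\R):\ \widehat f=0\text{ outside }ak\le\abs\omega\le bk\}.
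\]
The incident waveform is $u_0+q$, with latent perturbation $q\in\cH$. After subtraction of the known pulse $u_0$, the receiver records $\mu(c)+T_cq$, where
\[
 \widehat{\mu(c)}=R_c\widehat u_0,\qquad \widehat{T_cq}=(1+R_c)\widehat q .
\]
The data are $d=\mu(c^\dagger)+\xi$ with noise $\xi\in\cH$, and $e(c)=d-\mu(c)$. For bounded coercive $C(c)$, the normal equation in \eqref{eq:profile} is solved by $q=CT_c^*(I+T_cCT_c^*)^{-1}e$, which gives the stated value.

\subsection{Scaled errors and stationarity}
We measure travel times on the scale of one period:
\[
 \abs c_k^2=\sum_j(k^2h_j^2+r_j^2).
\]
The \emph{scaled derivatives} are $k^{-1}\partial_{h_j}$ and $\partial_{r_j}$. Gradients and projections refer to the ordinary Euclidean norm $\abs\cdot$. The \emph{slope} of a differentiable function $F$ on $\cC$ is
\[
 \slope_F(c)=\operatorname{dist}\big(-\nabla F(c),\,\mathcal N_\cC(c)\big),
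\]
where $\mathcal N_\cC(c)$ is the normal cone. The derivative of $F$ in any feasible unit direction is at least $-\slope_F(c)$. A point is \emph{stationary} if its slope is zero, so local minimizers on the boundary of the box are included.

\section{Causal structure of the response}
Put $\Delta=h_-/6$ and $A_j=\prod_{i<j}(1-r_i^2)$. Let $\mu_{<j}(c)$ be the trace obtained by setting $r_j=\dots=r_N=0$. It depends only on $c_{<j}$. Implied constants in this section are model constants.

\begin{lemma}[First arrival from an interface]\label{lem:causal}
We have $\abs{R_c}\le\bar r:=\tanh(N\operatorname{artanh}r_+)<1$. Define $\rho_j$ by
\begin{equation}\label{eq:split}
 \mu(c)=\mu_{<j}(c)+A_jr_ju_{\tau_j}+\rho_j(c).
\end{equation}
For every product $\partial^\alpha$ of at most two scaled derivatives,
\begin{equation}\label{eq:causal}
 \norm{\partial^\alpha\mu}+\norm{\partial^\alpha\rho_j}\lesssim1,\qquad
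 \norm{\partial^\alpha\rho_j}_{L^2(-\infty,\tau_j+5\Delta)}\lesssim k^{-2}.
\end{equation}
Moreover $\norm{\partial_{h_j}\mu}\lesssim k\sum_{i\ge j}\abs{r_i}$. None of these bounds needs $h_i\le h_+$.
\end{lemma}
\begin{proof}
Let $z$ range over the closed unit polydisc in \eqref{eq:recursion}. Then $\abs{R^{(j)}}\le(r_++\abs{R^{(j+1)}})/(1+r_+\abs{R^{(j+1)}})$, which gives the bound $\bar r$. All denominators have modulus at least $1-r_+$. Hence each $R^{(j)}$ is holomorphic near the compact set of pairs $(z,r)$.

Let tildes refer to the medium with $r_{\ge j}=0$. Subtracting the two recursions gives
\[
 R^{(1)}-\widetilde R^{(1)}=z_1\cdots z_j\cdot\frac{r_j+R^{(j+1)}}{1+r_jR^{(j+1)}}
 \prod_{i<j}\frac{1-r_i^2}{(1+r_iR^{(i+1)})(1+r_i\widetilde R^{(i+1)})}.
\]
The factor after $z_1\cdots z_j$ equals $A_jr_j$ at $z=0$. By Taylor's formula, the multiplier of $\rho_j$ is $z_1\cdots z_j\sum_iz_iH_i(z,r)$ with holomorphic $H_i$. This form is preserved by $\partial_{r_l}$ and $z_l\partial_{z_l}$. Also $k^{-1}\partial_{h_l}=(\ii\omega/k)z_l\partial_{z_l}$, and the factor $\ii\omega/k$ replaces $w$ by $-w'$.

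Thus $\partial^\alpha\rho_j$ is obtained from a scaled Schwartz pulse by a delay of $\tau_j+6\Delta$ and a multiplier that is uniformly bounded and analytic in the upper half-plane. Such a multiplier is causal. The output before time $\tau_j+5\Delta$ therefore depends only on the input before time $-\Delta$, which has norm $O(k^{-2})$. The global bounds follow from Plancherel's theorem. Finally, $\partial_{h_j}\mu$ vanishes when $r_{\ge j}=0$, and its $r$-derivatives are $O(k)$.
\end{proof}

\begin{lemma}[Separation of traces]\label{lem:separation}
There is a model constant $\delta_*>0$ such that, for all large $k$, all $c\in\cC$ and all $c^\dagger\in\cC^\dagger$,
\[
 \abs{c-c^\dagger}_k\ge r_-/2\quad\Longrightarrow\quad\norm{\mu(c)-\mu(c^\dagger)}\ge2\delta_* .
\]
\end{lemma}
\begin{proof}
Otherwise there is a sequence of such pairs with $k\to\infty$ and $\mu(c)-\mu(c^\dagger)\to0$. We may assume that all reflection coefficients converge. Delete from $c$ the interfaces whose coefficients tend to zero, keeping the travel times of the others. This changes $\mu(c)$ by $o(1)$ and leaves a medium $c'$ with $N'\le N$ interfaces, to which Lemma~\ref{lem:causal} applies.

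We show by induction on $j\le N$ that $j\le N'$ and $\abs{c'_j-c_j^\dagger}_k\to0$. The induction hypothesis gives $\mu_{<j}(c')-\mu_{<j}(c^\dagger)\to0$ and $A_j'-A_j^\dagger\to0$. If $N'=j-1$, then \eqref{eq:split} forces $r_j^\dagger u_{\tau_j^\dagger}\to0$ on $(-\infty,\tau_j^\dagger+5\Delta)$, which is false. So $j\le N'$, and
\[
 r_j'u_{\tau_j'}-r_j^\dagger u_{\tau_j^\dagger}\to0\quad\text{in }L^2\big(-\infty,\min(\tau_j',\tau_j^\dagger)+5\Delta\big).
\]
Pair this with the earlier of the two pulses. Both coefficients stay away from zero and $\phi$ vanishes at infinity, so $s=k(\tau_j'-\tau_j^\dagger)$ is bounded. Every limit then satisfies $r_j'w(\cdot-s)=r_j^\dagger w$, whence $s=0$ and $r_j'=r_j^\dagger$. This completes the induction. It follows that $c'=c$ and $\abs{c-c^\dagger}_k\to0$, a contradiction.
\end{proof}

\section{A source geometry without spurious stationary points}
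\subsection{Construction}
Fix smooth functions $\chi,\theta:\R\to[0,1]$ with
\[
 \chi(t)=\begin{cases}1,&t\le3\Delta,\\0,&t\ge4\Delta,\end{cases}\qquad
 \theta(r)=\begin{cases}1,&\abs r\le r_-/4,\\0,&\abs r\ge r_-/2.\end{cases}
\]
Write $\chi_j=\chi(\cdot-\tau_j)$ and
\[
 [r]=\sqrt{r^2+k^{-4}},\qquad \beta(t)=1+\sqrt{t^2+k^{-2}},\qquad
 \ip fg_\gamma=\int_0^\infty\ee^{-\gamma t}fg\,dt .
\]
The construction has parameters $\Lambda,\Gamma,\gamma\ge1$ and $\epsilon\in(0,1)$. They will be fixed in this order, independently of $k$. For $j\le N$ define three quadratic forms in $e$:
\begin{align}
 P_j&=\int_0^\infty\ee^{-\gamma t}\beta(t-\tau_j)\,\chi_j(t)^2e(t)^2\,dt,\notag\\
 U_j&=\min_{x\in\R}\norm{\chi_j(e-xu_{\tau_j})}_\gamma^2
 =\norm{\chi_je}_\gamma^2-\frac{\ip{\chi_je}{\chi_ju_{\tau_j}}_\gamma^2}{\norm{\chi_ju_{\tau_j}}_\gamma^2},\label{eq:forms}\\
 L_j&=\exp\Big(-\gamma(\tau_j+2\Delta)+\Lambda\sum_{i\ge j}[r_i]\Big)\norm e^2.\notag
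\end{align}
Set $\cQ_j=P_j+\Gamma[r_j]U_j+\theta(r_j)L_j$ and $\cQ_{N+1}=\norm e^2$. The full form is
\begin{equation}\label{eq:Q}
 \cQ(c;e)=\sum_{j=1}^{N+1}\epsilon^{j-1}\Theta_j\cQ_j,\qquad \Theta_j=\prod_{i<j}\big(1-\theta(r_i)\big).
\end{equation}
We write $f(c)$ and $f_j(c)$ for $\cQ$ and $\cQ_j$ evaluated at $e=e(c)$.

The three forms have separate tasks. The term $\Gamma[r_j]U_j$ drives $r_j$ to zero when the window contains an arrival that is not aligned with $u_{\tau_j}$. While $r_j$ is small, $L_j$ switches off the deeper interfaces. It also moves interface $j$ downward if that interface is far too shallow. The factor $\beta$ in $P_j$ then draws $\tau_j$ toward a weighted median of the residual energy. Because of the damping, this median lies within a small fraction of a period of the first unexplained arrival.

\begin{proposition}[Realization as a coercive geometry]\label{prop:realize}
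There is $M_1$, independent of $k$, with $M_1^{-1}\norm e^2\le\cQ(c;e)\le M_1\norm e^2$. There is also a smooth family of self-adjoint operators on $\cH$ with
\[
 \tfrac14I\preceq C(c)\preceq2M_1^2(1-\bar r)^{-2}I
\]
whose profile \eqref{eq:profile} is $\Phi=f/(4M_1)$.
\end{proposition}
\begin{proof}
The upper bound on $\cQ$ is immediate. For the lower bound, use $L_j\ge\ee^{-\gamma(N+1)h_+}\norm e^2$ and the identity $\sum_{j\le N}\theta(r_j)\Theta_j+\Theta_{N+1}=1$. Let $W(c)$ be the operator on $\cH$ of the form $\cQ/(2M_1)$. Then $2I\preceq W(c)^{-1}\preceq2M_1^2I$. Since $\norm{T_c}\le2$ and $\norm{T_c^{-1}}\le(1-\bar r)^{-1}$, the operator
\[
 C(c)=T_c^{-1}\big(W(c)^{-1}-I\big)(T_c^*)^{-1}
\]
has the stated bounds, and $I+T_cC(c)T_c^*=W(c)^{-1}$. All factors are smooth in operator norm. For $T_c$ this holds because the band is bounded.
\end{proof}

\subsection{One layer at a time}
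Call a sign $\sigma$ \emph{admissible} for a coordinate of $c$ if it points toward the true value of that coordinate. For a coordinate $r_i$, the sign pointing toward zero is also admissible. Admissible directions are feasible in $\cC$.

\begin{proposition}[Identification of the next layer]\label{prop:layer}
There are model constants $\Lambda,\Gamma,\gamma$ with the following property. For every $\varepsilon>0$ there is $\zeta=\zeta(\varepsilon)>0$ such that $\abs{c_j-c_j^\dagger}_k\le\varepsilon$ whenever $j\le N$, $c\in\cC$ and $c^\dagger\in\cC^\dagger$ satisfy
\begin{equation}\label{eq:H1}
 k^{-1}+\norm\xi+\abs{c_{<j}-c_{<j}^\dagger}_k\le\zeta
\end{equation}
and, for all admissible signs,
\begin{equation}\label{eq:H2}
 \sigma\,\partial_{r_i}f_j(c)\ge-\zeta\quad(i\ge j),\qquad
 \sigma\,\partial_{h_j}f_j(c)\ge-\zeta(1+k\abs{r_j}).
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:layer}. Nothing is assumed about the location of $c_{\ge j}$ in the box. For the rest of this section $\Lambda,\Gamma,\gamma$ are fixed. Implied constants may depend on them, but not on $\epsilon$ or $k$.

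\begin{proposition}[Convexity near the true medium]\label{prop:convex}
There are $\varepsilon_*\in(0,r_-/4]$ and $\lambda_*>0$ such that, if $k$ is large, $\norm\xi\le\varepsilon_*$ and $\abs{c-c^\dagger}_k\le\varepsilon_*$, then
\[
 D^2f_j(c)[v,v]\ge\lambda_*\abs{v_{\le j}}_k^2-O(k^{-2})\abs v_k^2\qquad(v\in\R^{2N},\ j\le N+1),
\]
with the convention $v_{\le N+1}=v$.
\end{proposition}
\begin{proof}
All $\theta(r_i)$ vanish near such a point. Let $j\le N$ and write $f_j=\ip e{W_je}$ in $L^2(\R)$. The operator $W_j$ depends only on $c_{\le j}$, and near $c$ it involves only the restriction of $e$ to $J=(0,\tau_j+5\Delta)$. Its scaled derivatives up to order two are bounded, because $\abs{r_j}\ge r_-/2$. Denote differentiation along $v$ by a dot. Lemma~\ref{lem:causal} gives
\[
 \norm{\dot e}_{L^2(J)}\lesssim\abs{v_{\le j}}_k+k^{-2}\abs v_k,\qquad
 \norm{\ddot e}_{L^2(J)}\lesssim\abs{v_{\le j}}_k^2+k^{-2}\abs v_k^2 .
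\]
Since $\norm e\lesssim\varepsilon_*$, the product rule yields
\begin{equation}\label{eq:hess}
 \ddot f_j\ge2\ip{\dot e}{W_j\dot e}-O(\varepsilon_*)\big(\abs{v_{\le j}}_k^2+k^{-2}\abs v_k^2\big).
\end{equation}
The form $P_j$ gives $\ip{\dot e}{W_j\dot e}\gtrsim Y^2$, where $Y=\norm{\dot e}_{L^2(0,\tau_j+3\Delta)}$.

For each $i\le j$, differentiate \eqref{eq:split} with index $i$ and restrict to $(0,\tau_i+3\Delta)$. The functions $u_\tau$ and $k^{-1}\partial_\tau u_\tau$ are orthogonal, have norms $1$ and $\norm{w'}$, and concentrate at $\tau$. As $\abs{r_i}\ge r_-/2$, we obtain
\[
 \abs{v_i}_k\lesssim Y+\abs{v_{<i}}_k+k^{-2}\abs v_k .
\]
Induction on $i$ gives $\abs{v_{\le j}}_k\lesssim Y+k^{-2}\abs v_k$. Insert this in \eqref{eq:hess} and take $\varepsilon_*$ small. For $j=N+1$ the same argument applies with $W_j=I$, $J=\R$, $Y=\norm{\dot e}$ and $i\le N$.
\end{proof}

\subsection{The global landscape}
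\begin{theorem}[Source relaxation without cycle skipping]\label{thm:main}
There are model constants $\Lambda,\Gamma,\gamma,\epsilon$ and $k_0,\delta,M>0$ such that the following holds for every $k\ge k_0$. The geometry of Proposition~\ref{prop:realize}, which does not depend on the data, satisfies $M^{-1}I\preceq C(c)\preceq MI$ on $\cC$. For every $c^\dagger\in\cC^\dagger$ and every noise with $\norm\xi\le\delta$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The profile $\Phi$ has exactly one stationary point $\widehat c$ in $\cC$. It is the global minimizer, and
\[
 \abs{\widehat c-c^\dagger}_k\le M\norm\xi .
\]
\item For all $c\in\cC$ we have $\Phi(c)-\Phi(\widehat c)\le M\slope_\Phi(c)^2$. If $\abs{c-c^\dagger}_k\ge r_-$, then $\slope_\Phi(c)\ge1/M$.
\item From any starting point in $\cC$, the projected gradient iterates with step $1/(Mk^2)$ satisfy
\[
 \Phi(c^{(n)})-\Phi(\widehat c)\le M\Big(1+\frac1{8M^2k^2}\Big)^{-n}.
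\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Points of small slope are near the truth.}
Define tolerances backward by
\[
 \varepsilon_N=\varepsilon_*/N,\qquad\zeta_j=\zeta(\varepsilon_j),\qquad\varepsilon_{j-1}=\min\{\varepsilon_j,\zeta_j/(3N)\}.
\]
Put $\zeta=\min_j\zeta_j$ and $\delta=\min\{\zeta/3,\varepsilon_*,\delta_*\}$, and require $k\ge3/\zeta$. These numbers do not depend on $\epsilon$. Suppose that $\slope_f(c)\le\epsilon^N\zeta/3$. We prove by induction that $\abs{c_j-c_j^\dagger}_k\le\varepsilon_j$ for all $j$.

Assume this for the indices below $j$. Then \eqref{eq:H1} holds with $\zeta_j$, and $\theta(r_l)=0$ for $l<j$. As a function of $c_{\ge j}$,
\begin{equation}\label{eq:levels}
 \epsilon^{1-j}f=\sum_{l<j}\epsilon^{l-j}\big(P_l+\Gamma[r_l]U_l\big)+f_j+\sum_{l>j}\epsilon^{l-j}\Theta_lf_l .
\end{equation}
Term $l$ of the first sum depends on $c_{\ge j}$ only through $\chi_l\rho_l$. By \eqref{eq:causal}, the derivatives of this sum in $h_j$ and in $r_i$, $i\ge j$, are $O(\epsilon^{-N}k^{-1})$.

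The last sum has $r_i$-derivatives of size $O(\epsilon)$. Its $h_j$-derivative is $O(\epsilon k)$, and it is zero if $\abs{r_j}\le r_-/4$, because then $\Theta_l=0$ for $l>j$. That derivative is therefore $O(\epsilon k\abs{r_j})$. Fix $\epsilon$ so that these two bounds are at most $\zeta/3$ and $\zeta k\abs{r_j}$. Then take $k$ so large that the first sum contributes at most $\zeta/3$.

The derivative of the left side of \eqref{eq:levels} in an admissible direction is at least $-\zeta/3$. Hence \eqref{eq:H2} holds, and Proposition~\ref{prop:layer} completes the induction. We have proved
\begin{equation}\label{eq:outside}
 \slope_f(c)>\epsilon^N\zeta/3\quad\text{outside }\mathcal B=\{c\in\cC:\abs{c-c^\dagger}_k\le\varepsilon_*\}.
\end{equation}

\emph{Uniqueness and error.}
On the convex set $\mathcal B$ we have $f=\sum_j\epsilon^{j-1}f_j$. For large $k$, Proposition~\ref{prop:convex} gives $D^2f[v,v]\ge\lambda'\abs v_k^2$ there, with $\lambda'=\lambda_*\epsilon^N/2$. Every stationary point lies in $\mathcal B$ by \eqref{eq:outside}, so it is the unique minimizer of $f$ on $\mathcal B$. A global minimizer exists and is stationary. This proves uniqueness.

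Since $f$ is quadratic in the residual and $e(c^\dagger)=\xi$, we have $\abs{Df(c^\dagger)[v]}\lesssim\norm\xi\abs v_k$. With $v=\widehat c-c^\dagger$, stationarity gives
\[
 \lambda'\abs v_k^2\le\big(Df(\widehat c)-Df(c^\dagger)\big)[v]\le-Df(c^\dagger)[v]\lesssim\norm\xi\abs v_k .
\]
This proves (i).

\emph{Gradient inequality.}
For $c\in\mathcal B$, strong convexity and $\abs\cdot\le\abs\cdot_k$ give
\[
 f(c)-f(\widehat c)\le\slope_f(c)\abs{c-\widehat c}-\tfrac{\lambda'}2\abs{c-\widehat c}^2\le\slope_f(c)^2/(2\lambda').
\]
Outside $\mathcal B$, use \eqref{eq:outside} and $f\le9M_1$. Since $\Phi=f/(4M_1)$, this proves (ii).

\emph{Descent.}
The second derivatives of $[r]$ and $\beta$ are at most $k^2$ and $k$. Together with Lemma~\ref{lem:causal}, this shows that $\nabla\Phi$ is $Mk^2$-Lipschitz after enlarging $M$. A projected gradient step $c\mapsto c^+$ then satisfies the usual inequalities
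\[
 \Phi(c)-\Phi(c^+)\ge\tfrac12Mk^2\abs{c^+-c}^2,\qquad\slope_\Phi(c^+)\le2Mk^2\abs{c^+-c}.
\]
The second holds because $Mk^2(c-c^+)-\nabla\Phi(c)\in\mathcal N_\cC(c^+)$. With (ii) they give $\Phi(c)-\Phi(c^+)\ge(\Phi(c^+)-\Phi(\widehat c))/(8M^2k^2)$, and (iii) follows.
\end{proof}

\begin{remark}[What the box allows]
Each layer time ranges over a number of periods proportional to $k$. The depth ranges of different interfaces may overlap, and multiples may coincide with primaries in the data or in the prediction. The noise may be adversarial and may share the spectrum of the pulse.
\end{remark}

\section{Frozen weights and response-only objectives}
\subsection{The spectral gap}
Write $c=(c',h,r_N)$ with $c'=c_{<N}$. On the face $r_N=0$ the response does not depend on $h$. Differentiating \eqref{eq:recursion} there gives
\begin{equation}\label{eq:insert}
 \partial_{r_N}R_c(\omega)=\alpha_{c'}(\omega)\ee^{\ii\omega h},\qquad
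 \alpha_{c'}=\prod_{i<N}\frac{z_i(1-r_i^2)}{(1+r_iR^{(i+1)})^2}.
\end{equation}
For real $\omega$, factor $i$ has modulus $(1-\abs{R^{(i)}}^2)/(1-\abs{R^{(i+1)}}^2)$. The product telescopes, so $1-\bar r^2\le\abs{\alpha_{c'}}\le1$.

The first-order effect of inserting the last reflector is thus a band-pass function of its position. The next lemma is a quantitative form of the classical principle that such functions oscillate \cite{EN}.

\begin{lemma}[Band-pass functions of one sign]\label{lem:gap}
Let $g(x)=\int\ee^{\ii\omega x}\,dm(\omega)$ be real, where $m$ has total variation at most $B$ and is supported in $0<\Omega\le\abs\omega\le\Omega'$. Let $J=[x-\ell,x+\ell]$ and $\eta=\Omega\ell/\sinh(\Omega\ell)$. Then $\min_Jg\le B\eta$. If $g$ does not change sign on $J$ and $\Omega'\ell\ge1$, then
\[
 \abs{g(x)}\le2B\sqrt{\Omega'\ell\eta}.
\]
\end{lemma}
\begin{proof}
We use the Fourier transform of the Kaiser window \cite{KS}, in which $I_0$ is the modified Bessel function:
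\[
 \int_{-\ell}^{\ell}I_0\big(\Omega\sqrt{\ell^2-t^2}\big)\ee^{\ii\omega t}dt=\frac{2\sin\big(\ell\sqrt{\omega^2-\Omega^2}\big)}{\sqrt{\omega^2-\Omega^2}}.
\]
Dividing the window by its integral $2\sinh(\Omega\ell)/\Omega$ gives an even probability density $K$ that decreases in $\abs t$. It satisfies $\abs{\widehat K(\omega)}\le\eta$ for $\abs\omega\ge\Omega$. Hence $\abs{\int K(t)g(x+t)dt}\le B\eta$, which proves the first claim.

For the second, suppose $g\ge0$ on $J$. Since $\abs{g'}\le B\Omega'$, we have $g\ge g(x)/2$ within distance $\vartheta=g(x)/(2B\Omega')\le\ell$ of $x$. The density $K$ gives mass at least $\vartheta/\ell$ to $[-\vartheta,\vartheta]$. Therefore $g(x)^2/(4B\Omega'\ell)\le B\eta$.
\end{proof}

\subsection{Objectives that see only the response}
\begin{theorem}[A trap for every differentiable misfit]\label{thm:response}
Let $\cJ$ be a real $C^1$ function on an open subset of the real Banach space $C([ak,bk];\mathbb C)$ that contains every $R_c$, $c\in\cC$. Suppose $\norm{D\cJ(R_c)}\le B$ on $\cC$, and put $F(c)=\cJ(R_c)$ and $\ell=(h_+-h_-)/2$. If
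\[
 \varepsilon>B\,\frac{ak\ell}{\sinh(ak\ell)},
\]
then $F-\varepsilon\abs{r_N}$ has a local minimizer on $\cC$ with $r_N>0$ and another with $r_N<0$. At both points $\slope_F\le\varepsilon$.
\end{theorem}
\begin{proof}
Minimize $F-\varepsilon r_N$ over $\cC\cap\{r_N\ge0\}$. Suppose that a minimizer lies on the face $r_N=0$, with upper layers $c'$. Then $(c',h,0)$ is a minimizer for every $h\in[h_-,h_+]$. Hence $g(h)=\partial_{r_N}F(c',h,0)\ge\varepsilon$ on this interval.

By \eqref{eq:insert} and the Riesz representation theorem, $g(h)=\operatorname{Re}\int\alpha_{c'}(\omega)\ee^{\ii\omega h}dm(\omega)$ for a measure $m$ on $[ak,bk]$ of total variation at most $B$. This contradicts Lemma~\ref{lem:gap}. So the minimizer has $r_N>0$ and is a local minimizer on $\cC$. The other sign is symmetric. Removing the tilt changes the gradient by a vector of length $\varepsilon$.
\end{proof}

\begin{remark}[Objectives covered]
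The function $\cJ$ may depend on the data and on $c^\dagger$ in any way. Every $C^1$ misfit of the predicted trace is covered. The operator $T_c$ is a bounded affine function of $R_c$. The profile \eqref{eq:profile} is therefore covered when $C$ is fixed, and also when $C(c)=I+T_c^*ST_c$ with fixed $S\succeq0$. In these cases $B$ is polynomial in $\norm d$ and in $\norm C$ or $\norm S$. One of the two points in the theorem has the wrong polarity, and there the profile of Theorem~\ref{thm:main} has slope at least $1/M$. That profile escapes the theorem because its weight depends on $h_N$ even when $r_N=0$.
\end{remark}

\begin{remark}[Known polarity]
Restricting the search to $r_N\ge0$ does not remove the obstruction. Let $c'$ minimize $F$ on the face. Lemma~\ref{lem:gap} supplies $h$ with $\partial_{r_N}F(c',h,0)>-\varepsilon$. Then $(c',h,0)$ is a local minimizer of $F+\varepsilon r_N$ on the half-box, and it misses the last reflector.
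\end{remark}

\subsection{Exact local minima of frozen objectives}
For frozen weights, noise replaces the tilt. We use Gaussian noise made of randomly weighted copies of the pulse,
\begin{equation}\label{eq:noise}
 \xi=\nu\int_\R\frac{u_t}{\sqrt{\pi(1+t^2)}}\,d\mathsf B_t,\qquad0<\nu\le1,
\end{equation}
where $\mathsf B$ is a two-sided Brownian motion. The taper places $\xi$ in $\cH$, with $\E\norm\xi^2=\nu^2$. Diagonalizing the covariance gives $\E\exp(\norm\xi^2/(4\nu^2))\le\sqrt2$, so
\begin{equation}\label{eq:tail}
 \mathbb P(\norm\xi>x)\le\sqrt2\,\ee^{-x^2/(4\nu^2)}.
\end{equation}
Below, $W$ is a bounded, self-adjoint, coercive operator on $\cH$ with condition number $\kappa$. We scale it so that $\kappa^{-1}I\preceq W\preceq I$.

\begin{theorem}[Frozen weights cycle-skip]\label{thm:frozen}
There are model constants $k_1,\lambda>0$ with the following property. Let $k\ge k_1$ and $c^\dagger\in\cC^\dagger$, and let $W$ be any deterministic weight, possibly depending on $c^\dagger$. Under \eqref{eq:noise}, with probability at least $1-(\kappa/\nu)^{2N}\ee^{-\lambda k}$, the objective $F_W$ has local minimizers on $\cC$ with both signs of $r_N$.
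\end{theorem}
\begin{proof}
Put $v_{c',h}=\partial_{r_N}\mu(c',h,0)$ and
\[
 g_{c'}(h)=-\partial_{r_N}F_W(c',h,0)=\ip{d-\mu_{<N}(c')}{Wv_{c',h}}.
\]
If every $g_{c'}$ takes both signs on $[h_-,h_+]$, the proof of Theorem~\ref{thm:response} works with $\varepsilon=0$. It remains to bound the probability that some $g_{c'}$ does not change sign.

Fix distinct points $x_1,\dots,x_{2N-1}$ in the middle half of $[h_-,h_+]$, and work on the event $\norm\xi\le k$. By \eqref{eq:insert} and Plancherel's theorem, Lemma~\ref{lem:gap} applies to $g_{c'}$ with $B=k+2$ and $\ell=(h_+-h_-)/4$. If $g_{c'}$ does not change sign, then
\[
 \abs{g_{c'}(x_i)}\le\vartheta:=\ee^{-2\lambda k}\quad\text{for all }i,
\]
for a small model constant $\lambda$ and all large $k$. Each $g_{c'}(x_i)$ is $O(k^2)$-Lipschitz in $c'$ by Lemma~\ref{lem:causal}. The same inequalities, with $2\vartheta$, therefore hold at some point of a deterministic net with $O((k^2/\vartheta)^{2N-2})$ elements.

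Fix a net point $c'$. We bound the covariance of the Gaussian vector $(g_{c'}(x_i))_i$ from below. For $y\in\R^{2N-1}$ let $v=\sum_iy_iv_{c',x_i}$. The pulses $u_{x_i}$ are asymptotically orthonormal and $\abs{\alpha_{c'}}\ge1-\bar r^2$, so $\norm v\gtrsim\abs y$. Let $\varphi$ be a real even smooth cutoff equal to one on $[-b,b]$, and define $p$ by
\[
 \widehat p(\omega)=\varphi(\omega/k)\,\alpha_{c'}(\omega)\sum_iy_i\ee^{\ii\omega x_i}.
\]
Then $v=\int p(t)u_t\,dt$. Since $\alpha_{c'}$ and $\partial_\omega\alpha_{c'}$ are bounded, $\int(1+t^2)p(t)^2dt\lesssim k\abs y^2$. The Cauchy--Schwarz inequality gives
\[
 \kappa^{-1}\abs y^2\lesssim\ip{Wv}v=\int p(t)\ip{Wv}{u_t}\,dt
 \lesssim\sqrt k\,\abs y\Big(\int\frac{\ip{Wv}{u_t}^2}{\pi(1+t^2)}\,dt\Big)^{1/2}.
\]
The last integral is $\nu^{-2}\operatorname{Var}\ip\xi{Wv}$. So the least eigenvalue of the covariance is $\gtrsim\nu^2/(k\kappa^2)$.

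The vector therefore lies in $[-2\vartheta,2\vartheta]^{2N-1}$ with probability $O((\vartheta\sqrt k\,\kappa/\nu)^{2N-1})$. A union bound and \eqref{eq:tail} bound the failure probability by
\[
 O(k^{5N}\vartheta)(\kappa/\nu)^{2N-1}+\sqrt2\,\ee^{-k^2/4}.
\]
For large $k$ this is at most $(\kappa/\nu)^{2N}\ee^{-\lambda k}$.
\end{proof}

For one interface no noise is needed, and the traps can be counted.

\begin{proposition}[Number of traps for one interface]\label{prop:count}
Let $N=1$, $\xi=0$ and $h^\dagger\in(h_-,h_+)$. For large $k$, every $F_W$ has at least $\lambda k/\log(k\kappa)$ local minimizers. Here $\lambda>0$ and the threshold for $k$ depend only on the model and on $h^\dagger$.
\end{proposition}
\begin{proof}
Let $g(h)=\ip{Wu_{h^\dagger}}{u_h}$. This function is analytic, $g(h^\dagger)\ge1/\kappa$, and it satisfies the hypothesis of Lemma~\ref{lem:gap} with $B=1$. We have
\[
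 F_W(h,r)-F_W(h,0)=-rr^\dagger g(h)+\tfrac12r^2\ip{Wu_h}{u_h},
\]
and $F_W(h,0)$ is constant. The minimum of the right side over $r$ is negative exactly when $g(h)\ne0$. So each component of $\{g\ne0\}$ in $[h_-,h_+]$ carries a local minimizer.

Let $2\ell$ be the distance from $h^\dagger$ to $\{h_-,h_+\}$, and let $x_1,\dots,x_n$ be the sign changes of $g$ in $J=(h^\dagger-2\ell,h^\dagger+2\ell)$. There are at least $n+1$ local minimizers, so we may assume $n\le2ak\ell$. The function
\[
 G(h)=g(h)\prod_{i=1}^n\sin\frac{h-x_i}{4\ell}
\]
does not change sign on $J$. It satisfies the hypothesis of Lemma~\ref{lem:gap} with $B=1$, $\Omega=ak/2$ and $\Omega'=2bk$.

Put $\vartheta=1/(2bk\kappa)$, which is less than $\ell$ for large $k$. Within distance $\vartheta$ of $h^\dagger$ we have $g\ge1/(2\kappa)$. Some point $x$ in this range is at distance at least $\vartheta/(n+1)$ from every $x_i$. For large $k$ the lemma gives
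\[
 \frac1{2\kappa}\Big(\frac{\vartheta}{8\ell(n+1)}\Big)^n\le\abs{G(x)}\le\ee^{-ak\ell/5}.
\]
Taking logarithms and using $n\lesssim k$ yields $(n+1)\log(k\kappa)\gtrsim k$.
\end{proof}

\subsection{The two estimators on the same data}
\begin{corollary}[Exponential separation]\label{cor:separation}
Let $k$ be large, $c^\dagger\in\cC^\dagger$, and $W$ a frozen weight. Under \eqref{eq:noise}, the following both hold with probability at least
\[
 1-\sqrt2\,\ee^{-\delta^2/(4\nu^2)}-(\kappa/\nu)^{2N}\ee^{-\lambda k}.
\]
The profile $\Phi$ of Theorem~\ref{thm:main} has exactly one stationary point. The objective $F_W$ has a local minimizer $c$ with $r_Nr_N^\dagger<0$ and $\norm{e(c)}\ge\delta_*$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:frozen}, the tail bound \eqref{eq:tail}, Lemma~\ref{lem:separation}, and $\delta\le\delta_*$.
\end{proof}

\begin{remark}[Consequence for calibration]
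A weight that is learned or calibrated independently of the test noise is covered by conditioning on it. So is the weight of Theorem~\ref{thm:main} frozen at $c^\dagger$ itself. On the event of Theorem~\ref{thm:frozen} the frozen objective is not strongly convex on $\cC$. In this model, without regularization, the oracle hypothesis of \cite{Kho} thus fails on the search box with high probability unless $\kappa/\nu$ is exponentially large. More calibration replicates cannot repair this, since the exact oracle weight is subject to the same theorem.
\end{remark}

\section{Limitations and open questions}
\paragraph{Model.}
The construction uses the ordering of first arrivals in one dimension. It needs the number of interfaces, a lower bound on the true contrasts, and layers that are thick compared with the pulse. Laterally varying media are not treated.

\paragraph{Constants.}
The constants are independent of frequency but depend on $N$ and the box. They result from nested choices and one compactness argument, and they may be very large. Their optimal growth in $N$ is open.

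\paragraph{Reach of the obstruction.}
For a general differentiable misfit we prove only the tilted statement of Theorem~\ref{thm:response}. For frozen weights with $N\ge2$, exact local minimizers are obtained only under noise independent of the weight. We do not estimate the depth of these traps or the size of their basins. Relaxations with sources distributed through the medium do not depend on the response alone, and they are not covered.

\section{Conclusion}
In the layered reflection problem, a quadratic source relaxation can remove every spurious stationary point, with conditioning and noise tolerance that do not deteriorate with frequency. The geometry that achieves this depends on the position of an interface even when that interface reflects nothing. A frozen weight has no such dependence. Unless it is exponentially ill-conditioned relative to the noise level, it retains spurious local minima with high probability, however accurately it is calibrated.

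\appendix
\section{Proof of the one-layer proposition}\label{app:layer}
We prove Proposition~\ref{prop:layer}. In this appendix, constants in $O(\cdot)$ and $\asymp$ may depend on the model and on $\Lambda$, but \emph{not} on $\Gamma$ or $\gamma$. The symbol $o(1)$ denotes a number, or a function measured in $L^2$, that tends to zero with $\zeta$ for fixed $\Lambda,\Gamma,\gamma$, uniformly in everything else. We impose finitely many lower bounds on $\gamma$, and the choice of $\Gamma$ does not depend on them. The number $\zeta$ is chosen last.

\paragraph{Notation and derivative formulas.}
Drop the index $j$ from $h,r,r^\dagger,\tau,A,P,U,L$. Put
\[
 \tau_*=\tau_{j-1}+h_j^\dagger,\qquad s=k(\tau-\tau_*)=k(h-h_j^\dagger),\qquad
 u=u_\tau,\qquad\dot u=k^{-1}\partial_\tau u_\tau,\qquad u_*=u_{\tau_*},
\]
with $\tau_0=0$. Let $\widetilde c=(c_{<j},c_{\ge j}^\dagger)$, $\rho_*=\rho_j(\widetilde c)$ and $y=Ar^\dagger u_*+\rho_*$. By \eqref{eq:split},
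\begin{equation}\label{eq:residual}
 e=\big(d-\mu(\widetilde c)\big)+y-Aru-\rho_j(c).
\end{equation}
The first term is $o(1)$ by \eqref{eq:H1}, and the first two terms do not depend on $c_{\ge j}$. On $t\le\tau+5\Delta$, the last term and its unscaled first derivatives are $O(1/k)$. Likewise $\rho_*=o(1)$ on $t\le\tau_*+5\Delta$.

The pulses $u$ and $\dot u$ concentrate at $\tau$. On them, the time weights in $P$ and $U$ act as the constant $\ee^{-\gamma\tau}$, up to $o(1)$. Also
\[
 \ip u{u_*}=\phi(s),\qquad\ip{\dot u}{u_*}=\phi'(s),\qquad\ip{\dot u}u=0,
\]
and $\ee^{-\gamma\tau}\phi(s)=\ee^{-\gamma\tau_*}\phi(s)+o(1)$, because $s\phi(s)$ is bounded. The form $U$ is unchanged when a multiple of $u$ is added to $e$. From \eqref{eq:residual} we obtain $\partial_{r_i}U=o(1)$ for $i\ge j$, $\partial_{r_i}P=o(1)$ for $i>j$, and
\begin{align}
 \partial_rf_j&=2A\ee^{-\gamma\tau}\big(Ar-\ip yu\big)+\Gamma\frac r{[r]}U+\partial_r(\theta L)+o(1),\label{eq:dr}\\
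 \partial_hP&=D-2Akr\,\ee^{-\gamma\tau}\ip y{\dot u}+o(1)(1+k\abs r),\label{eq:dhP}
\end{align}
where $\theta=\theta(r)$ and
\[
 D=-\int_0^\infty\ee^{-\gamma t}(\beta\chi^2)'(t-\tau)\,y(t)^2\,dt .
\]
The function $(\beta\chi^2)'$ is bounded uniformly in $k$. Replacing $e$ by $y$ in $D$ thus costs $O(\abs r)+o(1)$, which is included in the error of \eqref{eq:dhP}. Finally, $k^{-1}\partial_hU$ is bounded for fixed $\gamma$.

\paragraph{Step 1: a weak interface switches off the deeper ones.}
If $\abs r\le r_-/2$, Lemma~\ref{lem:separation} gives $\norm e\ge\delta_*$ for small $\zeta$. Then $\abs{\partial_{r_i}\log\norm e^2}\le\Lambda_0$ for a model constant $\Lambda_0$. Fix $\Lambda=2(1+\Lambda_0)$. In this range of $r$, and for $i\ge j$,
\begin{equation}\label{eq:lock}
 L\asymp\ee^{-\gamma(\tau+2\Delta)},\qquad\partial_{r_i}L=O(L),\qquad
 \sgn(r_i)\,\partial_{r_i}L\ge L\ \text{ if }\abs{r_i}\ge k^{-2}.
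\end{equation}
The last bound uses $\abs{r_i}/[r_i]\ge1/2$.

Suppose that $\abs r\le r_-/4$ and that $\abs{r_i}\ge k^{-2}$ for some $i>j$. Then $\sgn(r_i)\partial_{r_i}f_j\ge L-o(1)$, contrary to \eqref{eq:H2}. Hence $\sum_{i\ge j}\abs{r_i}=O([r])$. This bound is trivial when $\abs r>r_-/4$. The last assertion of Lemma~\ref{lem:causal} now gives, for every value of $r$,
\begin{equation}\label{eq:dL}
 \partial_h(\theta L)=\theta L\big(-\gamma+O(k[r])\big),\qquad
 \theta L+\abs{\partial_r(\theta L)}=O(\ee^{-\gamma(\tau+2\Delta)}).
\end{equation}
If $\abs r<k^{-2}$, then $k[r]=o(1)$. Therefore
\begin{equation}\label{eq:dormant}
 \partial_hf_j=D-\gamma L+o(1)\qquad\text{if }\abs r<k^{-2}.
\end{equation}

\paragraph{Step 2: the interface is not far too shallow.}
Suppose $\tau_*>\tau+\Delta$. Then $y=o(1)$ on $t\le\tau+\Delta/2$, so $\ip yu=o(1)$.

If $k^{-2}\le\abs r\le r_-/4$, then \eqref{eq:dr} and \eqref{eq:lock} give $\sgn(r)\partial_rf_j\ge L-o(1)$. If $\abs r>r_-/4$, then \eqref{eq:dr} and \eqref{eq:dL} give
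\[
 \sgn(r)\partial_rf_j\ge\ee^{-\gamma\tau}\big(A^2r_-/2-O(\ee^{-2\gamma\Delta})\big)-o(1).
\]
For large $\gamma$ both contradict \eqref{eq:H2}. So $\abs r<k^{-2}$.

We have $(\beta\chi^2)'\ge0$ on $[0,3\Delta]$ and $y=o(1)$ on $t\le\tau$. Hence $D\le O(\ee^{-\gamma(\tau+3\Delta)})+o(1)$. For large $\gamma$, \eqref{eq:lock} and \eqref{eq:dormant} give $\partial_hf_j\le-\gamma L/2+o(1)$. Increasing $h$ is admissible, so this again contradicts \eqref{eq:H2}.

From now on $\tau_*\le\tau+\Delta$. Put $E=A^2\ee^{-\gamma\tau_*}$. The cutoff $\chi_j$ equals one on $t\le\tau_*+2\Delta$, and $\rho_*$ is negligible before $\tau_*+5\Delta$. The substitution $t=\tau_*+t'/k$ in $D$, together with \eqref{eq:dL}, gives
\begin{equation}\label{eq:D}
 D=E\big\{(r^\dagger)^2\psi(s)+O(\ee^{-\gamma\Delta})\big\}+o(1),\qquad
 \theta L+\abs{\partial_r(\theta L)}=O(E\ee^{-\gamma\Delta}).
\end{equation}

\paragraph{Step 3: the interface is in the central lobe.}
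We have $\phi(0)=1$, $\phi'(0)=0$ and $\phi''(0)=-\norm{w'}^2$. Choose $s_1>0$ such that
\[
 \phi(s)\ge\tfrac12\quad\text{and}\quad-\sgn(s)\phi'(s)\ge\tfrac12\norm{w'}^2\abs s\qquad\text{for }\abs s\le s_1 .
\]
Let $\phi_1=\sup_{\abs s\ge s_1}\abs{\phi(s)}$. Then $\phi_1<1$, by the equality case of the Cauchy--Schwarz inequality and the decay of $\phi$. We claim that
\begin{equation}\label{eq:U}
 U\ge E(r^\dagger)^2\big(1-\phi(s)^2\big)-o(1),\qquad\ee^{-\gamma\tau}\ip yu=O(E)+o(1).
\end{equation}
Up to $o(1)$ we may evaluate $U$ at $y$, and
\[
 \norm{\chi_jy}_\gamma^2=E(r^\dagger)^2+\norm{\chi_j\rho_*}_\gamma^2+o(1).
\]
If $\abs{\tau-\tau_*}\le\Delta$, the pulse $u$ is asymptotically disjoint from $\rho_*$. The subtracted term in \eqref{eq:forms} is then $E(r^\dagger)^2\phi(s)^2+o(1)$, and $\ip yu=Ar^\dagger\phi(s)+o(1)$. If $\tau>\tau_*+\Delta$, it is asymptotically disjoint from $u_*$. The subtracted term is then at most $\norm{\chi_j\rho_*}_\gamma^2+o(1)$, and $\ee^{-\gamma\tau}\le\ee^{-\gamma\tau_*}$. In both cases \eqref{eq:U} follows.

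Suppose $\abs s\ge s_1$. If $\abs r\ge k^{-2}$, then \eqref{eq:dr}, \eqref{eq:D} and \eqref{eq:U} give
\[
 \sgn(r)\partial_rf_j\ge E\big\{\tfrac12\Gamma r_-^2(1-\phi_1^2)-O(1)\big\}-o(1).
\]
The $O(1)$ term does not depend on $\gamma$. Fix $\Gamma\ge4/r_-$ so that the brace is at least one. This contradicts \eqref{eq:H2}. If $\abs r<k^{-2}$, then \eqref{eq:dormant} and \eqref{eq:D} give
\[
 \sgn(s)\partial_hf_j\ge E\big\{r_-^2\abs{\psi(s)}-O(\gamma\ee^{-\gamma\Delta})\big\}-o(1).
\]
Since $\psi$ is strictly increasing and $\psi(0)=0$, this contradicts \eqref{eq:H2} for large $\gamma$. Hence $\abs s<s_1$.

\paragraph{Step 4: identification within the central lobe.}
Now $y=Ar^\dagger u_*+o(1)$ on the support of $\chi_j$, and $\ee^{-\gamma\tau}=\ee^{-\gamma\tau_*}+o(1)$. To differentiate $U$, replace $e$ by $e+Aru$ in \eqref{eq:forms}. The $h$-derivative of $e+Aru$ is $o(1)$ on the support of $\chi_j$, and $k^{-1}\partial_h\chi_j=O(1/k)$ uniformly. So only the derivative of $u$ contributes at order $k$. With $\phi=\phi(s)$ and $\phi'=\phi'(s)$,
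\[
 U=E(r^\dagger)^2(1-\phi^2)+o(1),\qquad k^{-1}\partial_hU=-2E(r^\dagger)^2\phi\phi'+o(1).
\]
Equations \eqref{eq:dr} and \eqref{eq:dhP} then give
\begin{align}
 \partial_rf_j&=E\Big\{2(r-r^\dagger\phi)+\Gamma\frac r{[r]}(r^\dagger)^2(1-\phi^2)\Big\}+\partial_r(\theta L)+o(1),\label{eq:dr-near}\\
 \partial_hf_j&=-2kE\phi'\big\{rr^\dagger+\Gamma[r](r^\dagger)^2\phi\big\}+D+\partial_h(\theta L)+o(1)(1+k[r]).\label{eq:dh-near}
\end{align}
Since $\Gamma\ge4/r_-$ and $\phi\ge1/2$, the brace in \eqref{eq:dh-near} is at least $r_-[r]$, whatever the sign of $r$. With \eqref{eq:dL} and \eqref{eq:D} we get
\begin{multline}\label{eq:dh-lower}
 \sgn(s)\partial_hf_j\ge Ek[r]\big\{r_-\norm{w'}^2\abs s-O(\ee^{-\gamma\Delta})\big\}\\
 +E\big\{r_-^2\abs{\psi(s)}-O(\gamma\ee^{-\gamma\Delta})\big\}-o(1)(1+k[r]).
\end{multline}

Choose $s_2\in(0,s_1)$, depending on $\Gamma$, such that $2(1-\phi)+\Gamma(1-\phi^2)\le r_-/2$ for $\abs s\le s_2$. Now fix $\gamma$, subject to the earlier lower bounds and two more. Both braces in \eqref{eq:dh-lower} must have a positive lower bound for $\abs s\ge s_2$, and $\abs{\partial_r(\theta L)}\le Er_-/4$ must hold in \eqref{eq:D}.

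Then \eqref{eq:H2} and \eqref{eq:dh-lower} force $\abs s<s_2$. By \eqref{eq:dr-near},
\[
 \abs{\partial_rf_j-2E(r-r^\dagger)}\le\tfrac34Er_-+o(1).
\]
Moving $r$ toward $r^\dagger$ is admissible, so $\abs{r-r^\dagger}\le\tfrac38r_-+o(1)$. Thus $\abs r>r_-/2$, and $\theta L$ vanishes near $c$. Dividing \eqref{eq:dh-near} by $k$ now gives
\[
 \sgn(s)\,k^{-1}\partial_hf_j\ge\tfrac12Er_-^2\norm{w'}^2\abs s-o(1),
\]
so $s=o(1)$ by \eqref{eq:H2}. Then \eqref{eq:dr-near} reads $\partial_rf_j=2E(r-r^\dagger)+o(1)$, so $r-r^\dagger=o(1)$. We have shown $\abs{c_j-c_j^\dagger}_k=o(1)$, which is the assertion.\qed

\end{document}
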